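\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\e}{\mathbf e}
\newcommand{\ii}{\mathrm i}
\newcommand{\jj}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Fc}{\mathcal F}
\newcommand{\sB}{\mathsf B}
\newcommand{\sL}{\mathsf L}
\newcommand{\sC}{\mathsf C}
\newcommand{\sS}{\mathsf S}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator*{\argmin}{argmin}

\title[Order replaces calibration]{Order replaces calibration: intensity estimation from noisy observations of a Poisson process without a sample from the error distribution}
\author{Claude}
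\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The points of $n$ independent Poisson processes on the circle are observed with additive errors of unknown density. The intensity is then not identifiable, and the usual remedy is a second sample drawn from the error density. We show that this sample can be replaced by the order in which the hidden points occurred. Let the intensity be bounded away from zero with Sobolev smoothness $p>1$, and let the Fourier coefficients of the error density be of exact order $|j|^{-a}$, $a>1/2$. If the order is known for $m$ of the processes, the minimax rate of the squared $\LL^2$ risk is $n^{-2p/(2p+2a+1)}+m^{-\min(1,p/(a+1))}$, and one comparison of two points per process suffices to attain it. If only the cyclic order is known and the errors are centred, $a+1$ is replaced by $2a+3/2$. The lower bounds assume that the error class is wide enough to contain a suitable positive continuous density. For $m=n$, the rate for a known error density is attained always in the first case, and exactly when $p\ge a+1$ in the second. From the linear or the cyclic order, and given a priori bounds on the intensity, we obtain these rates adaptively and without logarithmic loss.
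\end{abstract}

\maketitle

\section{Introduction}

Poisson point processes (PPPs) are the basic model for randomly occurring events, and the nonparametric estimation of their intensity from exact observations is well understood; see \cite{RB03}, for instance. In practice event times are recorded with error, and the law of the error is seldom known. We study this situation in the circular model of Kroll \cite{Kro17}. There are $n$ independent hidden PPPs on $[0,1)$ with intensity $\lambda$, which we call \emph{runs}. The $i$-th run has points $x_{i1}<\dots<x_{i\kappa_i}$, and one observes
\begin{equation}\label{eq:obs}
N_i=\sum_{l=1}^{\kappa_i}\delta_{y_{il}},\qquad y_{il}=x_{il}+\varepsilon_{il}\pmod 1 .
\end{equation}
The errors $\varepsilon_{il}$ are i.i.d.\ with density $f$ and independent of the hidden points. Each $N_i$ is a PPP whose intensity is the circular convolution $\ell=\lambda\star f$. So $\lambda$ is not identifiable from \eqref{eq:obs} when $f$ is unknown.

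Much of the work on Poisson inverse problems takes the operator as known \cite{CK02,AB06,Big13}. In density deconvolution, an unknown $f$ is usually handled through a sample of pure errors \cite{Neu97,Joh09,JS13} or through replicated measurements \cite{Kot67,LV98,DHM08}. Kroll \cite{Kro17} followed the first route. For intensities of Sobolev smoothness $p$, errors with degree of ill-posedness $a$, and $m$ additional draws from $f$, he obtained the minimax rate
\begin{equation}\label{eq:kroll}
n^{-2p/(2p+2a+1)}+m^{-\min(1,\,p/a)} .
\end{equation}
The first term is the rate for known $f$. Both remedies require a special experiment: the instrument must be applied to a point of known location, or twice to the same point.

The measure $N_i$ forgets the labels $l$. Yet the order of events may be known when their times are not. Messages carry sequence numbers, and dated finds come from ordered strata. We ask whether the order alone can do the work of a calibration experiment. Suppose that no sample from $f$ is available, and that for the first $m\le n$ runs we receive one of the following kinds of side information.
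\begin{itemize}
\item[$(\sL)$] \emph{Linear order.} The vector $(y_{i1},\dots,y_{i\kappa_i})$ is observed.
\item[$(\sB)$] \emph{One bit.} If $\kappa_i\ge2$, two points of $N_i$ are drawn at random, and we are told which of them has the smaller hidden position.
\item[$(\sC)$] \emph{Cyclic order.} The vector $(y_{i1},\dots,y_{i\kappa_i})$ is observed up to a cyclic permutation.
\end{itemize}
Schemes $\sL$ and $\sB$ refer to the origin of $[0,1)$. Scheme $\sC$ does not, and shows what order achieves without any reference point. In it a rotation can be moved freely between $\lambda$ and $f$, so there we require the errors to have circular mean zero.

We determine the minimax rate in all three schemes. Assume that $\lambda$ is bounded away from zero, $p>1$ and $a>1/2$, and, for the lower bounds, that the error class is not too narrow (Assumption~\ref{ass:rich}). Then the rate is
\[
n^{-2p/(2p+2a+1)}+m^{-\min(1,\,p/\nu)},\qquad
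\nu=\begin{cases}a+1&\text{in schemes $\sL$ and $\sB$},\\ 2a+3/2&\text{in scheme $\sC$}.\end{cases}
\]
Thus one comparison does the work of one draw from $f$, at the price of one degree of ill-posedness, and a vanishing fraction of compared runs already gives the rate for known $f$. The cyclic order of all runs gives that rate if and only if $p\ge a+1$. No symmetry or parametric form of $f$ is assumed. When $f$ is known, on the other hand, even the complete order of all runs does not improve the first term.

The method rests on two observations. The first point of a long run is almost a pure error, and neighbouring points of a long run are almost replicates. These approximations cannot be used as they stand, because the longest run has only $O(\log n)$ points. However, the approximation error is a function of $\lambda$ alone, and for a large \emph{fixed} run length it can be removed by a contraction. For scheme $\sB$ a different argument is needed. It identifies $f$ from a boundary condition satisfied by the range of an integral operator.

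To our knowledge, this observation model has not been analysed before. The closest identification results are those of Cho, Luo and Xiao \cite{CLX24} and Luo \cite{Luo26}. There a \emph{common} latent variable is added to order statistics, whereas here every order statistic receives its own error. Ranks as side information go back to ranked set sampling \cite{McI52}, and comparisons have been used in uncoupled regression \cite{XHNS19}. Several of our tools are borrowed. The thresholded division and the series estimator come from \cite{Neu97,JS13,Kro17}, and the recursion for Fourier phases comes from bispectral imaging \cite{LWW83}. A sharp edge is used to calibrate a blur in \cite{HQ07}. Our use of the Borsuk--Ulam theorem is in the spirit of \cite{HR65}. The passage from linearised injectivity to stability is a familiar principle in inverse problems \cite{SU09}.

Section~\ref{s:meth} constructs the estimator for schemes $\sL$ and $\sC$. Section~\ref{s:minimax} contains the minimax theory, and Section~\ref{s:adap} treats adaptation. The proofs are in Appendices~\ref{a:minimax} and~\ref{a:adap}.

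\section{Methodology}\label{s:meth}

\subsection{Notation}
Let $\LL^2$ be the space of square-integrable functions on $[0,1)$, extended periodically, with norm $\|\cdot\|$. Put
\[
\e_j(t)=e^{2\pi\ii jt},\qquad [g]_j=\int_0^1 g\,\e_{-j},\qquad \jb j=\max(1,|j|),\qquad \|g\|_{(s)}^2=\sum_{j\in\Z}\jb j^{2s}|[g]_j|^2 .
\]
Write $\ph z=z/|z|$, with $\ph0=1$. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implied by $\lesssim$ and $\asymp$, never depend on $n$ or $m$.

Fix $0<b<\sqrt r$ and define
\[
\Lambda^s=\{\lambda\in\LL^2:\ \lambda\ge b,\ \|\lambda\|_{(s)}^2\le r\}.
\]
Fix also $q\in(1,3/2]$. The set $\Lambda^q$ is convex and compact in $\LL^2$, and it represents our a priori knowledge of $\lambda$. For $\mu\in\Lambda^q$ let $g_\mu=\mu/[\mu]_0$. Uniformly in $\mu,\lambda\in\Lambda^q$,
\begin{equation}\label{eq:g}
c\le g_\mu\le C,\qquad \|g_\mu'\|\le C,\qquad \|g_\mu-g_\lambda\|\le C\|\mu-\lambda\| .
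\end{equation}

\subsection{The minimax point of view}
For a scheme $\sS\in\{\sL,\sB,\sC\}$ we consider
\[
\mathcal R^{\sS}_{n,m}=\inf_{\widetilde\lambda}\sup_{\lambda\in\Lambda^p}\sup_{f\in\Fc^{\sS}}\E\|\widetilde\lambda-\lambda\|^2 .
\]
The infimum is over all possibly randomised estimators based on $N_1,\dots,N_n$ and the side information for the first $m$ runs. The classes $\Fc^\sS$ are specified in Section~\ref{s:minimax}. The data of schemes $\sB$ and $\sC$ can be generated from those of scheme $\sL$.

\subsection{Sequence space representation}
Let $2\le m\le n$, $m'=\lceil m/2\rceil$ and $n'=n-m'\ge n/3$. From the last $n'$ runs we compute
\[
\widehat\ell_j=\frac1{n'}\sum_{i>m'}\int\e_{-j}\,dN_i,\qquad \E\widehat\ell_j=[\lambda]_j[f]_j,\qquad \operatorname{Var}\widehat\ell_j=\frac{[\lambda]_0}{n'} .
\]
Among the first $m'$ runs we use the $M$ runs with exactly $k$ points, where $k$ is a fixed integer. The hidden points of such a run form an ordered sample of size $k$ from $g_\lambda$. Let $\E_\mu$ refer to such a sample from $g_\mu$, and let $j\ge1$.

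\emph{Scheme $\sL$.} Let $X_{(1)}$ be the smallest hidden point and put
\[
\tau_j(\mu)=\E_\mu\,\e_{-j}(X_{(1)}),\qquad \sigma_j=\frac k{k+j}.
\]
The average $\widehat h_j$ of $\e_{-j}(y_{i1})$ over the $M$ runs has mean $h_j=[f]_j\tau_j(\lambda)$.

\emph{Scheme $\sC$.} In each run choose a point uniformly at random. Let $X_1,X_2,X_3$ be the hidden positions of this point and its two successors, and $Y_1,Y_2,Y_3$ the observed ones. Let $D_1$ and $D_2$ be the lengths of the arcs from $X_1$ to $X_2$ and from $X_2$ to $X_3$. For $l\in\{0,1\}$ put $t_{jl}(\mu)=\E_\mu[\e_j(D_1)\e_l(D_2)]$. The average $\widehat A_{jl}$ of $\e_{-j}(Y_1)\e_{j-l}(Y_2)\e_l(Y_3)$ over the $M$ runs has mean
\[
A_{jl}=[f]_j\,\overline{[f]_{j-l}}\;\overline{[f]_l}\;t_{jl}(\lambda).
\]
Define
\[
\tau_j(\mu)=|t_{j0}(\mu)|^{1/2}\prod_{i=2}^j\ph t_{i1}(\mu),\qquad \sigma_j=\Big(\frac k{k+j}\Big)^{1/2}.
\]
If $[f]_1>0$ and none of the $A_{il}$ vanishes, the phases of $f$ telescope and
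\[
h_j:=|A_{j0}|^{1/2}\prod_{i=2}^j\ph A_{i1}=[f]_j\tau_j(\lambda).
\]

In both schemes, then, the order reveals $[f]_j$ up to a factor that depends only on $\lambda$. Put $T_j=\tau_j/\sigma_j$, $T_{-j}=\overline{T_j}$ and $T_0=1$. The next result says that this factor depends on $\lambda$ only weakly.

\begin{prop}\label{p:contr}
In schemes $\sL$ and $\sC$ there are $k_0,c,C$, depending only on $(q,b,r)$, such that for $k\ge k_0$ and $\lambda,\mu\in\Lambda^q$ we have $c\le|T_j(\mu)|\le C$ for all $j$, and
\[
\sum_{j\in\Z}|[\lambda]_j|^2\,\Big|\frac{T_j(\mu)}{T_j(\lambda)}-1\Big|^2\le\frac14\|\mu-\lambda\|^2 .
\]
\end{prop}

For the estimator we fix $k=k_0$.

\subsection{Orthonormal series estimator and its correction}
For an average $\widehat z$ over the $M$ runs let $\widehat z^{\,+}=\widehat z^{\,-1}\one\{M|\widehat z|^2\ge1\}$, with $\widehat z=\widehat z^{\,+}=0$ if $M=0$. We estimate $1/([f]_jT_j(\lambda))=\sigma_j/h_j$ by
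\[
w_j=\sigma_j\widehat h_j^{\,+}\quad(\sL),\qquad\qquad
w_j=\sigma_j|\widehat A_{j0}^{\,+}|^{1/2}\prod_{i=2}^j\overline{\ph\widehat A_{i1}}\quad(\sC),
\]
and put $w_0=1$, $w_{-j}=\overline{w_j}$. For a dimension parameter $K$, the series
\[
\widehat u_K=\sum_{|j|\le K}w_j\widehat\ell_j\,\e_j\qquad\text{estimates}\qquad u=\sum_{j\in\Z}\frac{[\lambda]_j}{T_j(\lambda)}\,\e_j .
\]
Let $\Pi$ be the $\LL^2$ projection onto $\Lambda^q$. Starting from $\mu^{(0)}\equiv b$, iterate
\[
\mu^{(s+1)}=\Pi\Big(\sum_{|j|\le K}[\widehat u_K]_j\,T_j(\mu^{(s)})\,\e_j\Big),
\]
and let $\widehat\lambda_K$ be the iterate with $s=\lceil\log_2n\rceil$. Since $\Pi$ is non-expansive, Proposition~\ref{p:contr} gives
$\|\mu^{(s+1)}-\lambda\|\le C\|\widehat u_K-u\|+\frac12\|\mu^{(s)}-\lambda\|$ for $\lambda\in\Lambda^q$. Hence, for every $K$ and every realisation of the data,
\begin{equation}\label{eq:transfer}
\|\widehat\lambda_K-\lambda\|\le C\|\widehat u_K-u\|+2\sqrt r/n .
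\end{equation}

\section{Minimax theory}\label{s:minimax}

\subsection{Model assumptions}
The error class is the ordinary smooth class of \cite{Kro17},
\[
\Fc_{a,d}=\{f\in\LL^2:\ f\ge0,\ [f]_0=1,\ d^{-1}\le\jb j^{2a}|[f]_j|^2\le d\ \text{ for all }j\}.
\]
We take $\Fc^\sL=\Fc^\sB=\Fc_{a,d}$ and $\Fc^\sC=\{f\in\Fc_{a,d}:[f]_1>0\}$.

\begin{ass}\label{ass:par}
We have $p\ge q$, $a>1/2$, $d>1$ and $2\le m\le n$.
\end{ass}

Since $q$ may be arbitrarily close to one, every $p>1$ is covered. The lower bounds also need the following version of condition (C3) in \cite{Kro17}.

\begin{ass}\label{ass:rich}
There is a continuous $f^*\in\Fc_{a,\sqrt d}$ with $f^*\ge1/2$ and $[f^*]_1>0$.
\end{ass}

For each $a>1/2$ this holds once $d$ is large enough. One can take $f^*(x)=1+c\sum_{j\ge1}\pm j^{-a}\cos2\pi jx$ with $c$ small and the first sign positive. For almost all choices of signs this series defines a continuous function, by the Paley--Zygmund theorem \cite{Kah85}. For $a>1$ any signs will do.

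\subsection{Minimax lower bounds}
Put $\nu_\sL=\nu_\sB=a+1$, $\nu_\sC=2a+3/2$, and
\[
\Psi_n=n^{-2p/(2p+2a+1)},\qquad \Phi^\sS_m=m^{-\min(1,\,p/\nu_\sS)} .
\]

\begin{thm}\label{t:ln}
Under Assumptions~\ref{ass:par} and~\ref{ass:rich}, $\mathcal R^\sS_{n,m}\gtrsim\Psi_n$ in all three schemes. This remains true if $f=f^*$ is known and the linear order of all $n$ runs is observed.
\end{thm}

This does not follow from the bound for unordered data. The law of an ordered run depends nonlinearly on $\lambda$, so a high-frequency perturbation of $\lambda$ can show up at low frequencies, where the errors do not damp it. The proof constructs perturbations for which this effect cancels.

\begin{thm}\label{t:lm}
Under Assumptions~\ref{ass:par} and~\ref{ass:rich}, $\mathcal R^\sS_{n,m}\gtrsim\Phi^\sS_m$ in all three schemes.
\end{thm}

\subsection{Upper bound}
Let $K^*=\lceil n^{1/(2p+2a+1)}\rceil$.

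\begin{thm}\label{t:u}
Under Assumption~\ref{ass:par}, in each of the three schemes there is an estimator $\widehat\lambda$ with
\[
\sup_{\lambda\in\Lambda^p}\sup_{f\in\Fc^\sS}\E\|\widehat\lambda-\lambda\|^2\lesssim\Psi_n+\Phi^\sS_m .
\]
In schemes $\sL$ and $\sC$ one can take $\widehat\lambda_{K^*}$. In scheme $\sB$ one can take the minimum distance estimator defined by \eqref{eq:md} below.
\end{thm}

\begin{cor}
Under Assumptions~\ref{ass:par} and~\ref{ass:rich}, $\mathcal R^\sS_{n,m}\asymp\Psi_n+\Phi^\sS_m$ for $\sS\in\{\sL,\sB,\sC\}$.
\end{cor}

These are statements about rates, and the constants may be large. In schemes $\sL$ and $\sC$, only runs with $k_0$ points are used for calibration. In scheme $\sB$ every run with at least two points contributes, but the constants come from a compactness argument.

\subsection{Examples of convergence rates}
The rate $\Psi_n$ is attained if and only if $m\gtrsim n^{2\max(p,\nu_\sS)/(2p+2a+1)}$. Table~\ref{tab} compares the schemes with \eqref{eq:kroll}.

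\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
Side information & Rate in $m$ & Rate $\Psi_n$ attained\\ \hline
$m$ draws from $f$ \cite{Kro17} & $m^{-\min(1,\,p/a)}$ & with some $m=o(n)$\\
$m$ runs with one comparison each & $m^{-\min(1,\,p/(a+1))}$ & with some $m=o(n)$\\
$m$ linearly ordered runs & $m^{-\min(1,\,p/(a+1))}$ & with some $m=o(n)$\\
$m$ cyclically ordered runs & $m^{-\min(1,\,2p/(4a+3))}$ & with $m=n$ iff $p\ge a+1$\\ \hline
\end{tabular}
\medskip
\caption{Minimax rates for $p>1$ and $a>1/2$.}\label{tab}
\end{table}

For example, take $a=2$, as for Laplace errors, and $p=3$, so that $\Psi_n=n^{-6/11}$. This rate requires of the order of $n^{6/11}$ draws from $f$, and the same order of comparisons suffices. In scheme $\sC$ it requires $m\asymp n$.

\section{Adaptive estimation}\label{s:adap}

In schemes $\sL$ and $\sC$, the parameters $p$ and $a$ enter the estimator only through $K^*$. By \eqref{eq:transfer} it is enough to select $K$ for the series $\widehat u_K$. We do this by a penalised contrast. Let
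\[
\mathcal M_n=\{K\in\mathbb N:\ 0\le K-\lceil\log^3n\rceil\le n\},\qquad
V_K=\frac{9\sqrt r}{n'}\Big((2K+1)\sum_{|j|\le K}|w_j|^4\Big)^{1/2},
\]
and
\[
\widehat K=\argmin_{K\in\mathcal M_n}\big\{-\|\widehat u_K\|^2+4V_K\big\}.
\]
The estimator $\widehat\lambda_{\widehat K}$ uses the a priori constants $(q,b,r)$, but not $p$, $a$ or $d$.

\begin{thm}\label{t:adap}
Let $\sS\in\{\sL,\sC\}$. Under Assumption~\ref{ass:par},
\[
\sup_{\lambda\in\Lambda^p}\sup_{f\in\Fc^\sS}\E\|\widehat\lambda_{\widehat K}-\lambda\|^2\lesssim\Psi_n+\Phi^\sS_m .
\]
\end{thm}

So adaptation costs no logarithmic factor in either sample size. We make no claim about adaptation in scheme $\sB$.

\appendix

\section{Proofs of Section~\ref{s:minimax}}\label{a:minimax}

We repeatedly use the following consequence of integration by parts. If $g$ satisfies the first two bounds in \eqref{eq:g}, and $\phi\ge0$ is monotone on an interval $I$ of length at most one, then
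\begin{equation}\label{eq:ibp}
\Big|\int_Ig\,\phi\,\e_j\Big|\le\frac C{|j|}\sup_I\phi,\qquad j\neq0 .
\end{equation}

\subsection{Preliminaries for the lower bounds}
In the proofs of Theorems~\ref{t:ln} and~\ref{t:lm}, $k$ is the arbitrary number of points of a run, and constants do not depend on it. Fix $\lambda_0\in(b,\sqrt r)$. There is $c_0>0$ such that $\lambda_0g\in\Lambda^p$ and $1/2\le g\le3/2$ for every real $g$ with $[g]_0=1$ and $\|g-1\|_{(p)}\le c_0$. All our intensities have this form, so the number of points of a run is always Poisson with mean $\lambda_0$.

Let $\Sigma_k=\{0<x_1<\dots<x_k<1\}$. Given $k$ points, the vector observed in scheme $\sL$ has density $P_k^g\star f^{\otimes k}$, where
\[
P_k^g(x)=k!\,\one_{\Sigma_k}(x)\prod_ig(x_i).
\]
In scheme $\sC$ we may list the points from a random starting point. The same formula then holds with
\[
P_k^g(x)=(k-1)!\,\one\{x_1,\dots,x_k\text{ are in cyclic order}\}\prod_ig(x_i).
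\]
For $f=f^*$ the observed density is at least $2^{-k}$. Let $H^2$ be the squared Hellinger distance between the laws of one ordered run under $(g,f^*)$ and $(\tilde g,\tilde f)$. Summing against the Poisson weights shows that
\begin{equation}\label{eq:hell}
\big\|P_k^g\star f^{*\otimes k}-P_k^{\tilde g}\star\tilde f^{\otimes k}\big\|^2\le C^k\xi\ \text{ for all }k\ge1
\quad\Longrightarrow\quad H^2\lesssim\xi .
\end{equation}
For $\jj\in\Z^k$ put $\alpha_\jj=\prod_i\jb{j_i}^{-2a}$. Then $\sum_\jj\alpha_\jj=\rho^k$ with $\rho=\sum_j\jb j^{-2a}<\infty$, and
\[
\|P\star f^{\otimes k}\|^2\le d^k\sum_\jj|[P]_\jj|^2\alpha_\jj\qquad\text{for }f\in\Fc_{a,d}.
\]
Finally, let $R=\lceil a\rceil+1$.

\subsection{Proof of Theorem~\ref{t:ln}}
It suffices to treat scheme $\sL$ with $m=n$ and $f=f^*$. Let $K=K^*$ and $\eta=c_1K^{-p}$ with $c_1$ small. For real $\psi\in C_c^\infty(0,1)$ consider the numbers
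\begin{equation}\label{eq:mom}
\int_{\Sigma_s}\Big(\prod_{i=1}^s(1+\eta\psi(v_i))-\prod_{i=1}^s(1-\eta\psi(v_i))\Big)v^\beta\,dv,
\qquad 1\le s\le R,\quad \beta\in\mathbb N_0^s,\quad |\beta|<R .
\end{equation}
They are continuous odd functions of $\psi$, and their number depends only on $R$. Fix a subspace of $C_c^\infty(0,1)$ whose dimension exceeds that number by one. By the Borsuk--Ulam theorem, it contains a function $\psi$ with $\|\psi\|=1$ for which all the numbers \eqref{eq:mom} vanish. In particular $\int\psi=0$. Although $\psi$ depends on $\eta$, each of its derivatives is bounded uniformly.

For $\theta\in\{\pm1\}^K$ let $g_\theta(x)=1+\eta\sum_{l=1}^K\theta_l\psi(Kx-l+1)$. The summands have disjoint supports, so $\|g_\theta-1\|_{(s)}\le C_s\eta K^s$ for integers $s\ge0$. By H\"older's inequality the same holds for $s=p$. Thus $\lambda_0g_\theta\in\Lambda^p$ for small $c_1$.

Let $\theta$ and $\theta'$ differ only in the coordinate belonging to an interval $I$ of length $1/K$. Classify the points according to whether they lie left of $I$, in $I$, or right of $I$. This gives
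\[
P_k^{g_\theta}-P_k^{g_{\theta'}}=k!\sum_{k_1+s+k_2=k,\ s\ge1}Q^-_{k_1}\otimes\Delta_s\otimes Q^+_{k_2}.
\]
Here $\|Q^\pm_l\|_{\LL^1}\le1/l!$, and $\Delta_s$ is the restriction of $\prod g_\theta(x_i)-\prod g_{\theta'}(x_i)$ to the increasing tuples in $I^s$. By Young's inequality, $\|Q_l^\pm\star f^{\otimes l}\|\le C^l/l!$. We claim that
\begin{equation}\label{eq:Delta}
\|\Delta_s\star f^{\otimes s}\|\le C^s\eta K^{-a-1/2}/s! .
\end{equation}
For $s>R$ this follows from Young's inequality and $\|\Delta_s\|_{\LL^1}\le C^s\eta K^{-s}/s!$. For $s\le R$, all moments of $\Delta_s$ of degree less than $R$ vanish by \eqref{eq:mom}. A Taylor expansion of the exponential gives
$|[\Delta_s]_\jj|\le C\eta K^{-1}\min(1,|\jj|_\infty/K)^R$. Since $\sum_{|\jj|_\infty=l}\alpha_\jj\le Cl^{-2a}$, we get
\[
\|\Delta_s\star f^{\otimes s}\|^2\le C\eta^2K^{-2}\sum_{l\ge1}l^{-2a}\min(1,l/K)^{2R}\le C\eta^2K^{-2a-1},
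\]
which proves \eqref{eq:Delta}.

By the multinomial theorem, \eqref{eq:hell} applies with $\xi=\eta^2K^{-2a-1}\le c_1^2/n$. For small $c_1$, the laws of all $n$ runs under $\theta$ and $\theta'$ are therefore at squared Hellinger distance at most one. Each coordinate of $\theta$ contributes $4\lambda_0^2\eta^2/K$ to the squared distance between the intensities. Assouad's lemma \cite[Theorem 2.12]{Tsy09} gives the lower bound $c\eta^2\asymp\Psi_n$. \qed

\subsection{Proof of Theorem~\ref{t:lm}}
We construct pairs of hypotheses that have the same convolution $g\star f$, so that the unordered runs have the same law under both. If moreover $mH^2\le1$, then the minimax risk is at least a constant times the squared distance of the two intensities \cite[Theorem 2.2]{Tsy09}. Bounds for scheme $\sL$ carry over to scheme $\sB$.

\medskip\noindent\emph{The bound $1/m$.}
Let $\eta$ be a small constant and $v=c_1/\sqrt m$ with $c_1$ small. Compare $g=1+\eta\cos2\pi x$ and $f^*$ with
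\[
\tilde g=1+\eta(1+v)^{-1}\cos2\pi x,\qquad \tilde f=f^*+2v[f^*]_1\cos2\pi x .
\]
Then $\tilde f\in\Fc^\sC$, because $d>1$, and the convolutions agree. An ordered run with $k$ points is a function of $k$ independent pairs with density $g\otimes f$. Hence $H^2\le\lambda_0\big(H^2(g,\tilde g)+H^2(f^*,\tilde f)\big)\le Cv^2$. This gives the bound $c/m$ in all schemes.

\medskip\noindent\emph{Scheme $\sL$.}
Let $K=\lceil C_1m^{1/(2a+2)}\rceil$ with $C_1$ large, and $\eta=c_1K^{-p}$ with $c_1$ small. The function $\chi(x)=\sin^{2R}(\pi x)$ is a trigonometric polynomial of degree $R$. Put
\[
g_\pm(x)=1\pm\eta\chi(x)\cos2\pi Kx .
\]
Let $f_+=f^*$, and obtain $f_-$ by reversing the sign of $[f^*]_j$ whenever $\big||j|-K\big|\le R$. Since $\|f_+-f_-\|_\infty\le CK^{-a}$, we have $f_-\in\Fc_{a,d}$. Also $g_+\star f_+=g_-\star f_-$ and $\|g_+-g_-\|^2\asymp K^{-2p}$. It remains to verify \eqref{eq:hell} with $\xi=K^{-2a-2}$. The difference of the observed densities is
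\begin{equation}\label{eq:two}
P_k^{g_-}\star(f_+^{\otimes k}-f_-^{\otimes k})+(P_k^{g_+}-P_k^{g_-})\star f_+^{\otimes k}.
\end{equation}

The first term involves only those $\jj$ for which $\big||j_i|-K\big|\le R$ for some $i$. Integrating first over $x_i$ and using \eqref{eq:ibp} gives $|[P_k^{g_-}]_\jj|\le C^k/K$. So the squared norm of this term is at most $C^kK^{-2a-2}$.

Next, $P_k^{g_+}-P_k^{g_-}$ is a linear combination, with coefficients at most $\eta$ in modulus, of at most $3^k$ functions
\[
F(x)=k!\,\one_{\Sigma_k}(x)\prod_{i\in A}\chi(x_i)\e_{\pm K}(x_i),\qquad A\subset\{1,\dots,k\},\quad |A|\text{ odd}.
\]
As $\eta\le1/K$, it suffices to show that $\sum_\jj|[F]_\jj|^2\alpha_\jj\le C^kK^{-2a}$.

If $\sum_i|j_i|>K/2$, then $|j_i|>K/(2k)$ for some $i$. The $i$-th marginal of $|F|$ is at most $k$, so Bessel's inequality gives $\sum_{j_i}|[F]_\jj|^2\le k^2$ when the other indices are fixed. These $\jj$ therefore contribute at most $C^kK^{-2a}$.

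If $\sum_i|j_i|\le K/2$, then $[F]_\jj=k!\int_{\Sigma_k}\Xi(x)e^{2\pi\ii\,\omega\cdot x}dx$ with $\Xi=\prod_{i\in A}\chi(x_i)$. Here $|\sum_i\omega_i|\ge K/2$, because $|A|$ is odd. Integrate by parts in the direction $(1,\dots,1)$, which is tangent to all faces $x_i=x_{i+1}$. We gain a factor $1/K$ and obtain at most $k+2$ integrals. In each of them, either one factor of $\Xi$ has been differentiated, or the first variable has been set to $0$, or the last variable has been set to $1$.

If the variable so removed belongs to $A$, the integral vanishes, since $\chi$ has a zero of order $2R$ at $0$ and $1$. Otherwise the integral has the same form as before, and the remaining frequencies still sum to at least $K/2$ in modulus. We can therefore repeat the step $R$ times. The resulting simplices have volume at most $k^R/k!$, so
\[
|[F]_\jj|\le C(k+2)^Rk^RK^{-R}\le C^kK^{-a}.
\]
Summing against $\alpha_\jj$ completes the estimate of \eqref{eq:two}. We obtain the lower bound $cK^{-2p}\asymp m^{-p/(a+1)}$.

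\medskip\noindent\emph{Scheme $\sC$.}
Let $K=\lceil C_1m^{1/(4a+3)}\rceil$, $\eta=c_1K^{-p}$ and $g_\pm=1\pm\eta\cos2\pi Kx$. Fix a smooth, odd, $1$-periodic function $\vartheta$ with $\vartheta(t)=-\pi t$ for $|t|\le1/4$. Define
\[
[f^\circ]_j=[f^*]_j\,e^{\ii\vartheta(j/K)},\qquad f_-=f^\circ\Big(\cdot+\frac1{2K}\Big).
\]
The function $e^{\ii\vartheta}$ has an absolutely convergent Fourier series. Hence $f_-$ is the convolution of $f^*$ with a real measure whose total variation is bounded uniformly in $K$. This convolution fixes all trigonometric polynomials of degree at most $K/4$. As $f^*$ is continuous, $\|f_--f^*\|_\infty\to0$ as $K\to\infty$. Thus $f_-\in\Fc^\sC$ for large $C_1$.

We compare $(g_+,f^*)$ with $(g_-,f_-)$. Rotations preserve the cyclic order, so the second pair generates the same data as $(g_+,f^\circ)$. Moreover $g_+\star f^\circ=g_+\star f^*$. Write $P=P_k^{g_+}$ and $\Theta(\jj)=\sum_i\vartheta(j_i/K)$. By \eqref{eq:hell} it suffices to show that
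\begin{equation}\label{eq:cyc}
\sum_\jj|[P]_\jj|^2\,\alpha_\jj\min(2,|\Theta(\jj)|)^2\le C^kK^{-4a-3}.
\end{equation}
Since $P$ is invariant under a simultaneous rotation of all variables by $1/K$, only those $\jj$ with $\sum_ij_i\in K\Z$ contribute.

For $k\le2$ this forces $\Theta(\jj)=0$. For $k=3$, the indicator of cyclic order equals $2-\{x_2-x_1\}-\{x_3-x_2\}-\{x_1-x_3\}$, where braces denote fractional parts. Hence $[P]_\jj\ne0$ requires that one $j_i$ lies in $K\Z$, and again $\Theta(\jj)=0$.

Let $k\ge4$, $\sum_ij_i\in K\Z$ and $\Theta(\jj)\ne0$. Let $i_1,i_2,i_3$ be the positions of the three largest $|j_i|$, in decreasing order, and put $L=K/(4k)$. Then
\[
|j_{i_1}|\ge|j_{i_2}|>L,\qquad |\Theta(\jj)|\le Ck|j_{i_3}|/K .
\]
Indeed, if $|j_{i_2}|\le L$, then periodicity and the linearity of $\vartheta$ near zero give $\Theta(\jj)=0$. The second bound holds because $\vartheta$ is odd, periodic and Lipschitz, and $j_{i_1}+j_{i_2}\equiv-\sum_{i\ne i_1,i_2}j_i$ modulo $K$. In particular $j_{i_3}\ne0$. Consequently
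\[
\alpha_\jj\min(2,|\Theta(\jj)|)^2\le Ck^2L^{-4a}\,\gamma(j_{i_3})\prod_{i\ne i_1,i_2,i_3}\jb{j_i}^{-2a},\qquad
\gamma(j)=\jb j^{-2a}\min(1,|j|/K)^2 .
\]

As $k\ge4$, two of the positions $i_1,i_2,i_3$ are not neighbours on the cycle. Call them $i,i'$, and call the third one $i''$. Given all other variables, $x_i$ and $x_{i'}$ range independently over two arcs. We apply \eqref{eq:ibp} to both, integrate out the remaining variables other than $x_{i''}$, and use Bessel's inequality. This gives
\[
\sum_{j_{i''}}|[P]_\jj|^2\le C^kj_i^{-2}j_{i'}^{-2}.
\]
Now use $\sum_{|j|>L}j^{-2}\le4/L$. If $i''=i_3$, we also use $\sup\gamma\le1/K$ and obtain a contribution of at most $C^kL^{-4a-2}K^{-1}$. If $i''\ne i_3$, we use $\sum_{j\ne0}\gamma(j)j^{-2}\le\rho K^{-2}$ and obtain at most $C^kL^{-4a-1}K^{-2}$. There are at most $k^3$ choices of $(i_1,i_2,i_3)$, so \eqref{eq:cyc} follows. The resulting lower bound is $cK^{-2p}\asymp m^{-2p/(4a+3)}$. \qed

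\subsection{Proof of Theorem~\ref{t:u}}
The auxiliary results used here are proved in Section~\ref{a:aux}. Write $\nu=\nu_\sS$ and $\Phi_m=\Phi^\sS_m$.

\medskip\noindent\emph{Schemes $\sL$ and $\sC$.}
Put $\varrho_j=w_j[f]_jT_j(\lambda)$ and $\check u=\sum_j\varrho_j[u]_j\e_j$. Let $u_K$ and $\check u_K$ denote partial sums over $|j|\le K$, and let
\[
Z_K=\widehat u_K-\check u_K=\sum_{|j|\le K}w_j(\widehat\ell_j-[\ell]_j)\e_j .
\]
By Proposition~\ref{p:contr}, $\|u\|_{(p)}\le C$. The $w_j$ are independent of the $\widehat\ell_j$, and Lemma~\ref{l:w} gives $\E|w_j|^4\le C\jb j^{4a}$. Together with the second bound of that lemma, this yields
\begin{equation}\label{eq:three}
\begin{gathered}
\|u-u_K\|^2\le CK^{-2p},\qquad \E\|Z_K\|^2\le CK^{2a+1}/n,\\
\E\|\check u-u\|^2\le C\sup_{j\ge1}j^{-2p}\min(1,j^{2\nu}/m)\le C\Phi_m .
\end{gathered}
\end{equation}
Hence $\E\|\widehat u_{K^*}-u\|^2\lesssim\Psi_n+\Phi_m$, and \eqref{eq:transfer} finishes the proof.

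\medskip\noindent\emph{Scheme $\sB$.}
Let $\mathcal G=\{g_\mu:\mu\in\Lambda^q\}$. For $g\in\mathcal G$, with distribution function $G$, put
\[
B_{jl}(g)=2\iint_{0<x<x'<1}g(x)g(x')\,\e_{-j}(x)\e_{-l}(x')\,dx\,dx' .
\]
Now let $M$ be the number of runs $i\le m'$ with at least two points. For such a run, list the two compared points as $(Y,Y')$ in their hidden order. The average $\widehat B_{jl}$ of $\e_{-j}(Y)\e_{-l}(Y')$ over these runs estimates $[f]_j[f]_lB_{jl}(g_\lambda)$ with mean squared error $O(1/m)$.

With $\varphi=2g(1-G)$ we have $B_{j0}(g)=[\varphi]_j$, so $2\pi\ii jB_{j0}(g)=2g(0)+[\varphi']_j$. Since $q>1$, the derivatives $\varphi'$ range over a compact subset of $\LL^2$, and their Fourier coefficients tend to zero uniformly. Hence there is $J_0$ such that
\begin{equation}\label{eq:J0}
c\le|jB_{j0}(g)|\le C\qquad\text{for }|j|>J_0,\ g\in\mathcal G .
\end{equation}
Define
\[
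U(g)=\sum_{|j|>J_0}\frac{[g]_j}{|j|B_{j0}(g)}\,\e_j,\qquad
\widehat u=\sum_{J_0<|j|\le K^*}\frac{\widehat B_{j0}^{\,+}}{|j|}\,\widehat\ell_j\,\e_j .
\]
The map $U$ is bounded and Lipschitz on $\mathcal G$. The proof of Lemma~\ref{l:w} for scheme $\sL$ and the bounds \eqref{eq:three} apply verbatim, with $T_j=|j|B_{j0}$ and $|j|>J_0$. They give $\E\|\widehat u-[\lambda]_0U(g_\lambda)\|^2\lesssim\Psi_n+\Phi_m$.

Let $J$ be as in Lemma~\ref{l:pair}. Let $(\widehat\lambda,\widehat z)$ be a measurable minimiser of
\begin{equation}\label{eq:md}
|[\mu]_0-\widehat\ell_0|+\|[\mu]_0U(g_\mu)-\widehat u\|+\max_{|j|,|l|\le J}|z_jz_lB_{jl}(g_\mu)-\widehat B_{jl}|
\end{equation}
over the compact set of all $\mu\in\Lambda^q$ and complex $(z_j)_{|j|\le J}$ with $z_0=1$ and $d^{-1}\le\jb j^{2a}|z_j|^2\le d$. Let $\Gamma$ be the value of \eqref{eq:md} at $\mu=\lambda$, $z_j=[f]_j$. Then $\E\Gamma^2\lesssim\Psi_n+\Phi_m$, and the minimum is at most $\Gamma$. With $c_j=[f]_j/\widehat z_j$, the triangle inequality bounds each of
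\[
|[\widehat\lambda]_0-[\lambda]_0|,\qquad \|U(g_{\widehat\lambda})-U(g_\lambda)\|,\qquad \max_{|j|,|l|\le J}|B_{jl}(g_{\widehat\lambda})-c_jc_lB_{jl}(g_\lambda)|
\]
by $C\Gamma$. Lemma~\ref{l:pair} yields $\|\widehat\lambda-\lambda\|\le C\Gamma$. \qed

\subsection{Auxiliary results}\label{a:aux}

\begin{proof}[Proof of Proposition~\ref{p:contr}]
In this proof $k\ge5$, $j\ge1$, and constants depend only on $(q,b,r)$. Write $g=g_\lambda$, $\tilde g=g_\mu$ and $\delta=\tilde g-g$, and let $G,\tilde G$ be the distribution functions. We show that, for large $k$,
\begin{equation}\label{eq:goal}
c\le|T_j(\lambda)|\le C,\qquad \Big|\frac{T_j(\mu)}{T_j(\lambda)}-1\Big|\le Ck^{1-q}j^q\|\delta\| .
\end{equation}
By \eqref{eq:g}, the sum in the proposition is then at most $Crk^{2-2q}\|\mu-\lambda\|^2$, and the claim follows for large $k$.

\medskip\noindent\emph{Scheme $\sL$.}
The density of $X_{(1)}$ is $\varphi=kg(1-G)^{k-1}$. With $\beta=\varphi(0)=kg(0)$,
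\[
\varphi'+\beta\varphi=kg'(1-G)^{k-1}+kg(1-G)^{k-2}\big\{k(g(0)-g)-kg(0)G+g\big\}.
\]
We have $(1-G(x))^{k-2}\le e^{-ckx}$, and the term in braces is $O(1+k\sqrt x)$. Hence $\|\varphi'+\beta\varphi\|_{\LL^1}\le C\sqrt k$. Integrating against $\e_{-j}$ gives
\begin{equation}\label{eq:first}
\tau_j(\lambda)=\frac{\beta+O(\sqrt k)}{\beta+2\pi\ii j},
\end{equation}
so $|\tau_j(\lambda)|\asymp k/(k+j)$ for large $k$.

Next, $|\tilde G(x)-G(x)|\le\sqrt x\,\|\delta\|$. With $\tilde\varphi$ defined from $\tilde g$, this implies
\[
\|(1-\tilde G)^k-(1-G)^k\|_{\LL^1}\le Ck^{-1/2}\|\delta\|,\qquad \|\tilde\varphi-\varphi\|_{\LL^1}\le Ck^{1/2}\|\delta\| .
\]
Using the first bound after an integration by parts, and the second directly, we get $|\tau_j(\mu)-\tau_j(\lambda)|\le Ck^{-1/2}\min(j,k)\|\delta\|$. The relative difference is therefore at most $Ck^{-1/2}j\|\delta\|$. As $q\le3/2$, this proves \eqref{eq:goal}.

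\medskip\noindent\emph{Scheme $\sC$, size of $t_{jl}$.}
Given $X_1=x$, the arc length $D_1$ is the minimum of $k-1$ draws from $g(x+\cdot)$. So \eqref{eq:first} yields
\[
t_{j0}(\lambda)=\int_0^1g(x)\,\frac{\beta_x+O(\sqrt k)}{\beta_x-2\pi\ii j}\,dx,\qquad \beta_x=(k-1)g(x).
\]
The real and imaginary parts of $\beta_x/(\beta_x-2\pi\ii j)$ add up to at least $\beta_x/(\beta_x+2\pi j)$. Hence $|t_{j0}(\lambda)|\asymp k/(k+j)$ for large $k$.

Lift the three points to $x_1<x_2<x_3<x_1+1$, where any one of the variables may be taken in $[0,1)$. Their joint density is
\begin{equation}\label{eq:joint}
(k-1)(k-2)\,g(x_1)g(x_2)g(x_3)\,W^{k-3},\qquad W=1-\int_{x_1}^{x_3}g\le e^{-c(x_3-x_1)} .
\end{equation}
We have $t_{j1}-t_{j0}=\E[\e_j(D_1)(\e_1(D_2)-1)]$, which is at most $2\pi\E D_2=2\pi/k$ in modulus. Alternatively, integrate first over $x_1\in(x_3-1,x_2)$. Since $W$ increases in $x_1$, \eqref{eq:ibp} gives the bound
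\[
Ck^2j^{-1}\int_0^1se^{-cks}\,ds\le C/j .
\]
So $|t_{j1}-t_{j0}|\le C/(k+j)$. For large $k$ we conclude that
\begin{equation}\label{eq:tsize}
|t_{jl}(\lambda)|\asymp k/(k+j),\qquad l\in\{0,1\}.
\end{equation}

\medskip\noindent\emph{Scheme $\sC$, dependence on $\lambda$.}
We claim that
\begin{equation}\label{eq:tlip}
|t_{jl}(\mu)-t_{jl}(\lambda)|\le C\min(j/k,\,k/j)\,\|\delta\| .
\end{equation}
Let $Q$ be the quantile function of $g$, extended by $Q(v+1)=Q(v)+1$, and define $\tilde Q$ from $\tilde g$ in the same way. Then $\|\tilde Q-Q\|_\infty\le C\|\delta\|$. From $Q'=1/g(Q)$ we get
\[
\|\tilde Q'-Q'\|_{\LL^1}\le C\|\delta\|_{\LL^1}+C\|g'\|_{\LL^1}\|\tilde Q-Q\|_\infty\le C\|\delta\| .
\]
Generate both samples from one uniform sample through $Q$ and $\tilde Q$. Each $D_i$ is the integral of $Q'$ over an interval with a uniform starting point and an independent length of mean $1/k$. Hence $\E|\tilde D_i-D_i|\le C\|\delta\|/k$, which gives the bound $Cj\|\delta\|/k$.

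For the other bound we may assume $j\ge2$. The number $t_{jl}$ is the integral of $\e_{-j}(x_1)\e_{j-l}(x_2)\e_l(x_3)$ against \eqref{eq:joint}. Replace $g$ by $\tilde g$ in the four factors of \eqref{eq:joint}, one at a time. If the difference falls on $g(x_2)$, apply \eqref{eq:ibp} in $x_1$. If it falls on $g(x_1)$ or $g(x_3)$, apply \eqref{eq:ibp} in $x_2$. In these three cases the result is at most
\[
Ck^2j^{-1}\|\delta\|_{\LL^1}\int_0^1e^{-cks}\,ds\le Ck\|\delta\|/j .
\]
In the last case, $|\tilde W^{k-3}-W^{k-3}|\le ke^{-ck(x_3-x_1)}\int_{x_1}^{x_3}|\delta|$. Applying \eqref{eq:ibp} in $x_2$ gives
\[
Ck^3j^{-1}\|\delta\|_{\LL^1}\int_0^1se^{-cks}\,ds\le Ck\|\delta\|/j .
\]
This proves \eqref{eq:tlip}.

By \eqref{eq:tsize} and \eqref{eq:tlip},
\[
|t_{jl}(\mu)/t_{jl}(\lambda)-1|\le C\min(1,j/k)\|\delta\|\le C(j/k)^{q-1}\|\delta\| .
\]
The ratio $T_j(\mu)/T_j(\lambda)$ is a product of one factor $|z|^{1/2}$ and $j-1$ factors $\ph z$, where each $z$ is a ratio of this kind with index at most $j$. Since $\big||z|^{1/2}-1\big|\le|z-1|$ and $|\ph z-1|\le2|z-1|$, we obtain \eqref{eq:goal}.
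\end{proof}

\begin{lem}\label{l:w}
Let $\sS\in\{\sL,\sC\}$ and $\varrho_j=w_j[f]_jT_j(\lambda)$. Uniformly in $\lambda\in\Lambda^q$, $f\in\Fc^\sS$ and $j\in\Z$,
\[
\E|\varrho_j|^4\le C,\qquad \E|\varrho_j-1|^2\le C\min(1,|j|^{2\nu_\sS}/m).
\]
\end{lem}

\begin{proof}
We may assume $j\ge1$. The variable $M$ is binomial with $m'$ trials and success probability at least $c$, so $\E(M+1)^{-1}\le C/m$. It therefore suffices to prove the bounds conditionally on $M\ge1$, with $M$ in place of $m$.

Let $\widehat z$ be an average of $M$ i.i.d.\ variables of modulus one with mean $z\ne0$. All moments of $\zeta=\sqrt M|\widehat z-z|$ are bounded uniformly. If $M|\widehat z|^2\ge1$, then $|z/\widehat z-1|$ is at most $\zeta$, and also at most $\zeta(1+\zeta)/(\sqrt M|z|)$. Otherwise $\sqrt M|z|\le1+\zeta$. In both cases,
\begin{equation}\label{eq:neu}
|z\widehat z^{\,+}-1|\le(1+\zeta)^2\min\big(1,(\sqrt M|z|)^{-1}\big).
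\end{equation}
In scheme $\sL$ we have $\varrho_j=h_j\widehat h_j^{\,+}$ and $|h_j|\ge cj^{-a-1}$, and the claim follows.

In scheme $\sC$, \eqref{eq:tsize} gives $|A_{jl}|\ge cj^{-2a-1}$. We have
\[
\varrho_j=|A_{j0}\widehat A_{j0}^{\,+}|^{1/2}\prod_{i=2}^j\overline{v_i},\qquad v_i=\ph\widehat A_{i1}/\ph A_{i1}.
\]
The first factor is handled by \eqref{eq:neu}. Put $\xi_i=\widehat A_{i1}/A_{i1}-1$. Then $|v_i-e^{\ii\Im\xi_i}|\le C|\xi_i|^2$, by Taylor's formula if $|\xi_i|\le1/2$ and trivially otherwise. Hence $|\prod v_i-1|\le|\sum\xi_i|+C\sum|\xi_i|^2$. The left side is also at most $2$, so
\[
\Big|\prod_iv_i-1\Big|^2\le C\Big|\sum_i\xi_i\Big|^2+C\sum_i|\xi_i|^2 .
\]
The sum $\sum\xi_i$ is a centred average of $M$ copies of $\e_1(Y_3-Y_2)\sum_iA_{i1}^{-1}\e_i(Y_2-Y_1)$. The density of $Y_2-Y_1$ is bounded by the supremum of that of $D_1$, hence by $Ck$. By Parseval's identity, both terms on the right have expectation at most $CM^{-1}\sum_{i\le j}|A_{i1}|^{-2}\le Cj^{4a+3}/M$.
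\end{proof}

\begin{lem}\label{l:pair}
There are $J\ge J_0$ and $C$ such that, for all $g,\tilde g\in\mathcal G$ and all complex $(c_j)_{|j|\le J}$ with $c_0=1$ and $d^{-1}\le|c_j|\le d$,
\[
\|\tilde g-g\|\le C\Big(\|U(\tilde g)-U(g)\|+\max_{|j|,|l|\le J}|B_{jl}(\tilde g)-c_jc_lB_{jl}(g)|\Big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: uniqueness.}
Let $\mathcal A$ be the space of absolutely continuous functions $v$ on $[0,1]$ with $v'\in\LL^2$ and $v(0)+v(1)=0$. The operator $\mathcal I\psi(x)=\int_0^x\psi-\int_x^1\psi$ maps $\LL^2$ onto $\mathcal A$. Multiplication by a periodic function with finite $\|\cdot\|_{(1)}$ norm maps $\mathcal A$ into itself, and onto itself if the function is positive. Hence the operator $S_g\psi=2g\,\mathcal I(g\psi)$ has range $\mathcal A$ for \emph{every} $g\in\mathcal G$. Its matrix is
\[
[S_g\e_{-l}]_j=B_{lj}(g)-B_{jl}(g).
\]
For a bounded sequence $c$, define multipliers by $M_c\e_j=c_j\e_j$ and $M_c'\e_{-j}=c_j\e_{-j}$.

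Suppose that $B_{jl}(\tilde g)=c_jc_lB_{jl}(g)$ for all $j,l\in\Z$, with $c_0=1$ and $d^{-1}\le|c_j|\le d$. Then $S_{\tilde g}=M_cS_gM_c'$, and $M_c'$ is invertible, so $M_c\mathcal A=\mathcal A$. Since $\e_j-1\in\mathcal A$, we get $c_j\e_j-1\in\mathcal A$, which means $c_j=1$. As $B_{j0}(g)+B_{0j}(g)=2[g]_j$, it follows that $\tilde g=g$.

\smallskip
\emph{Step 2: linearisation.}
Suppose the lemma is false. Then for every integer $s>J_0$ there are $g_s,\tilde g_s,c^s$ that violate it with $J=C=s$. Along a subsequence, $g_s$, $\tilde g_s$ and every $c^s_j$ converge. By Step 1, $g_s$ and $\tilde g_s$ have a common limit $g$, and $c_j^s\to1$. Put
\[
\epsilon_s=\|\tilde g_s-g_s\|+\max_{|j|\le J_0}|c^s_j-1|>0,\qquad \delta_s=(\tilde g_s-g_s)/\epsilon_s .
\]
For $|j|>J_0$ we have
\[
[\tilde g_s-g_s]_j=|j|B_{j0}(\tilde g_s)\,[U(\tilde g_s)-U(g_s)]_j+[g_s]_j\Big(\frac{B_{j0}(\tilde g_s)}{B_{j0}(g_s)}-1\Big).
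\]
By \eqref{eq:J0}, the last bracket is at most $C|j|\epsilon_s$ in modulus. Hence $\sum_{|j|>L}|[\delta_s]_j|^2\le Cs^{-2}+CL^{2-2q}$ for $L\ge J_0$. So along a further subsequence $\delta_s\to\delta$ in $\LL^2$, and $(c^s_j-1)/\epsilon_s\to\phi_j$ for $|j|\le J_0$. These limits satisfy
\begin{equation}\label{eq:norm}
\|\delta\|+\max_{|j|\le J_0}|\phi_j|=1,\qquad [\delta]_0=\phi_0=0 .
\end{equation}
For fixed $j,l$ we have $B_{jl}(\tilde g_s)-c^s_jc^s_lB_{jl}(g_s)=o(\epsilon_s)$. Taking $l=0$ and using \eqref{eq:J0} shows that the limits $\phi_j$ also exist for $|j|>J_0$. Let $\dot B_{jl}$ be the derivative of the quadratic form $B_{jl}$ at $g$ in the direction $\delta$. Then
\begin{equation}\label{eq:lin}
\dot B_{jl}=(\phi_j+\phi_l)B_{jl}(g)\qquad\text{for all }j,l\in\Z .
\end{equation}
Adding the equations for $(j,0)$ and $(0,j)$ gives $[\delta]_j=\phi_j[g]_j$.

\smallskip
\emph{Step 3: the sequence $\phi$ is bounded.}
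With $\Delta(x)=\int_0^x\delta$ we have $\dot B_{j0}=2[\delta(1-G)]_j-2[g\Delta]_j$. These numbers are bounded, so \eqref{eq:J0} and \eqref{eq:lin} give $|\phi_j|\le C\jb j$. The Fourier coefficients of $1-G$ and of $g\Delta$ are $O(1/\jb j)$. Therefore
\[
|\phi_j|\le C+C|j|\sum_l\frac{|\phi_l|\,|[g]_l|}{\jb{j-l}} .
\]
Suppose that $|\phi_l|\le C\jb l^\beta$ with $0\le\beta\le1$. Split the sum at $|l|=|j|/2$, and apply the Cauchy--Schwarz inequality to both parts, using $\|g\|_{(q)}\le C$. This gives
\[
|\phi_j|\le C+C\Big(\sum_{|l|\le|j|}\jb l^{2\beta-2q}\Big)^{1/2}+C\jb j^{1+\beta-q}\le C\jb j^{\max(0,\,\beta-(q-1))}.
\]
After finitely many steps the exponent is zero. So $\phi$ is bounded and $\|\delta\|_{(1)}<\infty$.

\smallskip
\emph{Step 4: conclusion.}
By Step 3, the operator $\dot S\psi=2\delta\,\mathcal I(g\psi)+2g\,\mathcal I(\delta\psi)$ maps $\LL^2$ into $\mathcal A$. By \eqref{eq:lin}, $\dot S=M_\phi S_g+S_gM_\phi'$. Since $S_g$ has range $\mathcal A$, it follows that $M_\phi\mathcal A\subset\mathcal A$. Applying this to $\e_j-1$ gives $\phi_j\e_j\in\mathcal A$, that is, $\phi_j=0$. Then also $\delta=0$, which contradicts \eqref{eq:norm}.
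\end{proof}

\section{Proofs of Section~\ref{s:adap}}\label{a:adap}

We use the following inequality of Reynaud-Bouret \cite[Corollary 2]{RB03}. Let $N$ be a PPP with finite mean measure $\pi$, and let $(\psi_t)$ be a countable family of real functions bounded by $B$. Put $Z=\sup_t|\int\psi_t\,(dN-d\pi)|$ and $v=\sup_t\int\psi_t^2\,d\pi$. Then, with a numerical constant $C_0$,
\begin{equation}\label{eq:RB}
\mathbb P\big(Z>2\E Z+C_0(\sqrt{vx}+Bx)\big)\le e^{-x},\qquad x>0 .
\end{equation}

\subsection{Proof of Theorem~\ref{t:adap}}
The loss is at most $4r$, so we may assume that $n$ is large. We keep the notation $\check u$, $Z_K$ from the proof of Theorem~\ref{t:u}, and first condition on the $w_j$. Put $W_K=\big((2K+1)\sum_{|j|\le K}|w_j|^4\big)^{1/2}$. Then
\[
\sum_{|j|\le K}|w_j|^2\le W_K,\qquad \max_{|j|\le K}|w_j|^2\le W_K/\sqrt K .
\]
The process $N=\sum_{i>m'}N_i$ is Poisson with intensity $n'\ell$, and $\|\ell\|_\infty\le\|\lambda\|_\infty\le C$. The norm $\|Z_K\|$ has the form of $Z$ in \eqref{eq:RB}, with
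\[
\psi_t=\frac1{n'}\sum_{|j|\le K}\overline{[t]_j}\,w_j\,\e_{-j},
\]
where $t$ runs through a countable dense subset of the unit ball of real trigonometric polynomials of degree at most $K$. Here
\[
(\E Z)^2\le\frac{\sqrt r\,W_K}{n'},\qquad v\le\frac{CW_K}{n'\sqrt K},\qquad B\le\frac{\sqrt{W_K}}{n'} .
\]
Take $x=2\log n$ and recall that $K\ge\log^3n$. With probability at least $1-n^{-2}$,
\[
\|Z_K\|\le\Big(\frac{W_K}{n'}\Big)^{1/2}\Big(2r^{1/4}+C(\log n)^{-1/4}+\frac{C\log n}{\sqrt n}\Big)\le V_K^{1/2}.
\]
So the event $\Omega=\{\|Z_K\|^2\le V_K\text{ for all }K\in\mathcal M_n\}$ has probability at least $1-2/n$.

Let $K=K^*$, which lies in $\mathcal M_n$ for large $n$, and work on $\Omega$. If $\widehat K\le K$, the definition of $\widehat K$ gives
\[
\|\widehat u_K-\widehat u_{\widehat K}\|^2=\|\widehat u_K\|^2-\|\widehat u_{\widehat K}\|^2\le4V_K .
\]
If $\widehat K>K$, it gives
\[
4(V_{\widehat K}-V_K)\le\|\widehat u_{\widehat K}-\widehat u_K\|^2\le2\|\check u-\check u_K\|^2+2V_{\widehat K}.
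\]
Hence $V_{\widehat K}\le2V_K+\|\check u-\check u_K\|^2$, and $\|\widehat u_{\widehat K}-\widehat u_K\|^2\le4V_K+4\|\check u-\check u_K\|^2$. In both cases,
\[
\|\widehat u_{\widehat K}-u\|^2\,\one_\Omega\le C\big(V_K+\|\check u-u\|^2+\|u-u_K\|^2\big).
\]
Jensen's inequality and $\E|w_j|^4\le C\jb j^{4a}$ give $\E V_K\le CK^{2a+1}/n$. By \eqref{eq:three} and \eqref{eq:transfer}, the risk on $\Omega$ is at most $C(\Psi_n+\Phi_m^\sS)$. The complement of $\Omega$ contributes at most $8r/n\lesssim\Psi_n$. \qed

\end{document}
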